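\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[numbers]{natbib}
\usepackage{mathtools}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Acceleration of generalized conditional gradient methods\\ by nonmonotone linesearch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The generalized conditional gradient method can be run with a nonmonotone Armijo linesearch, which compares each trial point with a weighted average of past objective values.
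Existing analyses show that this relaxation preserves convergence.
This paper shows that it accelerates the method, and determines by how much.
Suppose that the newest value enters the average with weight $pt_k^\alpha$, where $t_k$ is the accepted stepsize and $0\le\alpha<1$.
In the classical zigzagging setting, where the solution lies inside a face, we prove that the error is of exact order $p/k^{1+\alpha}$.
The weight $t_k$ gives $O(1/k^2)$, which is the best possible order, and the upper bounds extend to degenerate polyhedral problems and to nonpolyhedral problems with strict complementarity.
All these rules retain subsequential convergence without smoothness assumptions.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is concerned with minimizing $F=f+g$, where $f$ is differentiable and $g$ is convex.
The generalized conditional gradient method \citep{mine1981minimization} linearizes $f$, minimizes the resulting model, and moves toward the minimizer with a stepsize $t_k\in[0,1]$.
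When $g$ is the indicator function of a compact convex set, it is the Frank--Wolfe method \citep{frank1956algorithm}.

The best known weakness of the method is zigzagging.
\citet{canon1968tight} and \citet{wolfe1970convergence} showed that exact linesearch is slow when the solution lies inside a proper face of a polytope, even if $f$ is strongly convex.
Under a condition on the starting point, the error exceeds $1/(k\log^{2+\varepsilon}k)$ infinitely often for every $\varepsilon>0$; see also \citep{braun2022conditional}.
Two remedies have been studied.
One is to change the search direction, as in away-step methods for polytopes \citep{guelat1986some,lacoste2015global} and in methods for the spectrahedron \citep{garber2016faster,ding2020spectral,garber2026linear}.
The other is to give up the linesearch.
Predetermined stepsizes of order $1/k$ achieve $O(1/k^2)$ on polytopes under strict complementarity \citep{bach2021effectiveness,wirth2023acceleration,wirth2023accelerated}, and the recent results of \citet{harks2026last} remove strict complementarity for twice continuously differentiable $f$.
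However, these stepsizes lose the linear convergence that a linesearch provides when the solution is an interior point \citep{guelat1986some}.

The average-type nonmonotone linesearch of \citet{zhang2004nonmonotone} replaces $F(x^k)$ in the Armijo condition with a reference value $F_k$, updated by $F_{k+1}=p_{k+1}F(x^{k+1})+(1-p_{k+1})F_k$.
It was applied to conditional gradient methods in \citep{chen2021conditional,upadhayay2024nonmonotone}.
\citet{yagishita2025convergence} treated the composite problem and proved that every accumulation point is stationary when $\nabla f$ is merely continuous and the weights $p_k$ are bounded away from zero.
Like the analyses of other average-type methods \citep{de2023proximal,qian2024convergence}, these results recover the guarantees of the monotone case $p_k=1$.
It is natural to ask whether the nonmonotonicity ever makes the conditional gradient method provably faster.
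To our knowledge, this question has not been considered.

We show that it does so in the zigzagging setting, and we determine how the rate depends on the weights.
Consider the rule
\begin{equation}\label{eq:rule}
    p_{k+1}=p\,t_k^\alpha,\qquad\text{where either}\quad 0<p\le1,~0\le\alpha<1\quad\text{or}\quad p=\alpha=1.
\end{equation}
Subsequential convergence without smoothness assumptions remains valid for this rule (Theorem \ref{thm:subsequential}).
For $\alpha<1$, in the setting of Canon, Cullum, and Wolfe, we prove that
\[
    \frac{cp}{k^{1+\alpha}}\le F(x^k)-\min F\le\frac{Cp}{k^{1+\alpha}}
\]
for all large $k$, where $c,C>0$ do not depend on $p$ or $\alpha$ (Theorems \ref{thm:upper} and \ref{thm:lower}).
The case $\alpha=0$ says that the algorithm of \citep{yagishita2025convergence} with constant weight $p$ is asymptotically faster than its monotone version by a factor of order $1/p$.
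For $p_{k+1}=t_k$, the objective values are averaged with the same weights as the solutions of the subproblems, and the error is $O(1/k^2)$.

On polytopes, the order $1/k^2$ is that of the predetermined stepsizes mentioned above, and it cannot be improved (Proposition \ref{prop:barrier}).
Our upper bounds also cover composite problems and nonpolyhedral sets, including the spectrahedron with a strictly complementary solution of any rank.
Moreover, alternating between the weights $1$ and $t_k$ gives a single rule that attains $O(1/k^2)$ on faces and converges linearly to interior solutions (Corollary \ref{cor:alternating}).
Neither the monotone Armijo rule nor a predetermined sequence in $(0,1)$ has both properties.

Section \ref{sec:notation} fixes the setting.
Section \ref{sec:rates} contains the convergence results, and Section \ref{sec:conclusion} discusses their limitations.

\section{Notation and Preliminaries}\label{sec:notation}
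Throughout, $\mathbb{E}$ and $\mathbb{Y}$ are finite-dimensional inner product spaces.
We write $\ri X$ for the relative interior of a convex set $X$, $\spn X$ for its linear span, and $\dist(\cdot,X)$ for the distance from it.
The inequality $\prod_i(1-a_i)\ge1-\sum_ia_i$ for $a_i\in[0,1]$ is used without mention.

The problem under study is
\begin{equation}\label{problem}
    \underset{x\in\mathbb{E}}{\mbox{minimize}}\quad F(x)\coloneqq f(x)+g(x).
\end{equation}
The function $g:\mathbb{E}\to(-\infty,\infty]$ is proper, closed, convex, and supercoercive, that is, $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
The function $f:\mathbb{E}\to(-\infty,\infty]$ is lower semicontinuous and is continuously differentiable on an open set containing $\dom g$.
We assume that $F^*\coloneqq\inf F$ is finite.
A point $x\in\dom g$ is stationary if $-\nabla f(x)\in\partial g(x)$.
Stationarity is measured by the Frank--Wolfe gap
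\[
    G(x)\coloneqq\max_{v\in\mathbb{E}}\{\ip{\nabla f(x)}{x-v}+g(x)-g(v)\}.
\]

\begin{lemma}[{\citep[Theorem 13.6 and Lemma 13.12]{beck2017first}, \citep[Lemma 2.2]{yagishita2025convergence}}]\label{lem:gap}
On $\dom g$, the function $G$ is nonnegative and lower semicontinuous, and it vanishes exactly at the stationary points.
If $f$ is convex, then \eqref{problem} has a minimizer and $F(x)-F^*\le G(x)$ for all $x\in\dom g$.
\end{lemma}

\section{Convergence rate results}\label{sec:rates}
We analyze Algorithm \ref{alg:GCGM}.
It is Algorithm 1 of \citep{yagishita2025convergence}, except that the weights need not be bounded away from zero.

\begin{algorithm}[H]
\caption{Generalized conditional gradient method with average-type linesearch}
\label{alg:GCGM}
\begin{algorithmic}
    \STATE {\bfseries Input:} $x^0\in\dom g$, $F_0=F(x^0)$, $\beta,\sigma\in(0,1)$, and $k=0$.
    \WHILE{$G(x^k)>0$}
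    \STATE Take $v^k\in\argmin_{v\in\mathbb{E}}\{\ip{\nabla f(x^k)}{v}+g(v)\}$ and let $d^k=v^k-x^k$.
    \STATE Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\ldots\}$ such that $F(x^k+td^k)\le F_k-\sigma tG(x^k)$.
    \STATE Choose $p_{k+1}\in(0,1]$.
    \STATE Set $x^{k+1}=x^k+t_kd^k$, $F_{k+1}=p_{k+1}F(x^{k+1})+(1-p_{k+1})F_k$, and $k\leftarrow k+1$.
    \ENDWHILE
\end{algorithmic}
\end{algorithm}

Let $G_k\coloneqq G(x^k)$, and denote the slack before and after the $k$th step by
\[
    S_k\coloneqq F_k-F(x^k),\qquad R_k\coloneqq F_k-F(x^{k+1}).
\]
The definition of the algorithm gives
\begin{equation}\label{eq:basic}
    R_k\ge\sigma t_kG_k,\qquad F_k-F_{k+1}=p_{k+1}R_k,\qquad 0\le S_{k+1}=(1-p_{k+1})R_k\le R_k.
\end{equation}
The linesearch terminates because $S_k\ge0$ and, by the convexity of $g$, $F(x^k+td^k)\le F(x^k)-tG_k+o(t)$.
The sequence $\{F_k\}$ is nonincreasing, and $F^*\le F(x^k)\le F_k\le F(x^0)$.
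Since the algorithm stops only at a stationary point, we assume that it generates an infinite sequence.

We first check that the subsequential convergence theorem \citep[Theorem 3.1]{yagishita2025convergence} extends to the weights \eqref{eq:rule}.
The proof follows the same idea.

\begin{theorem}\label{thm:subsequential}
Suppose that $\inf_kp_{k+1}/t_k>0$.
Then every accumulation point of $\{x^k\}$ is stationary.
If $f$ is convex, then $F_k\to F^*$, and all $x^k$ and $v^k$ lie in a compact set determined by the problem and $x^0$.
\end{theorem}

\begin{proof}
Let $K$ be an infinite index set such that $\{x^k\}_K$ is bounded.
Since $f$ is bounded from below on bounded sets and $F(x^k)\le F(x^0)$, these points lie in a sublevel set of $g$, which is compact.
Hence $\{\nabla f(x^k)\}_K$ is bounded.
The inequality $g(v^k)\le g(x^k)+\|\nabla f(x^k)\|\|v^k-x^k\|$ and supercoerciveness show that $\{v^k\}_K$ and $\{g(v^k)\}_K$ are bounded.
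Thus all segments $[x^k,v^k]$, $k\in K$, lie in one sublevel set of $g$, on which $\nabla f$ is uniformly continuous.
Consequently, there is a function $\rho$ with $\rho(t)\to0$ as $t\downarrow0$ such that
\[
    F(x^k+td^k)\le F(x^k)-tG_k+t\rho(t)\qquad(k\in K,~0<t\le1).
\]
A trial stepsize $t$ is therefore accepted whenever $\rho(t)\le(1-\sigma)(S_k+G_k)$.
It follows that
\begin{equation}\label{eq:implication}
    \inf_{k\in K}(S_k+G_k)>0\quad\Longrightarrow\quad\inf_{k\in K}t_k>0.
\end{equation}

Suppose that $\{x^k\}_K$ converges to a nonstationary point, which lies in $\dom g$ by the above.
By Lemma \ref{lem:gap}, $G_k$ is bounded away from zero on $K$.
By \eqref{eq:implication}, so are $t_k$, $p_{k+1}$, and $F_k-F_{k+1}\ge\sigma p_{k+1}t_kG_k$.
This contradicts the convergence of $\{F_k\}$.

If $f$ is convex, the sublevel sets of $F$ are bounded, so we can take all indices for $K$.
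This gives the compact set.
By Lemma \ref{lem:gap}, $S_k+G_k\ge F_k-F^*$.
If $\lim_kF_k>F^*$, then $t_k$ and $p_{k+1}$ are bounded away from zero.
Then \eqref{eq:basic} gives $R_k\to0$ and $S_k+G_k\le R_{k-1}+R_k/(\sigma t_k)\to0$, a contradiction.
\end{proof}

\subsection{Upper bounds}\label{subsec:upper}
Rates are derived under the following assumption, in which smoothness and strong convexity are required only near the solution.

\begin{assumption}\label{ass:main}
We have $f(x)=\varphi(Ax)$, where $A:\mathbb{E}\to\mathbb{Y}$ is linear and $\varphi$ is closed, convex, and continuously differentiable on an open set containing $A(\dom g)$.
For a minimizer $x^*$ of \eqref{problem}, the function $\varphi$ is $\mu$-strongly convex with $L$-Lipschitz gradient on a neighborhood of $Ax^*$.
Moreover, with
\[
    w(x)\coloneqq g(x)-g(x^*)+\ip{\nabla f(x^*)}{x-x^*}\ge0,\qquad\Phi\coloneqq\{x\in\mathbb{E}\mid w(x)=0\},
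\]
one of the following conditions holds:
\begin{enumerate}
    \item[\rm(P)] all $v^k$ belong to a fixed finite set $V$;
    \item[\rm(Q)] $x^*\in\ri\Phi$, and on every bounded set $w\ge\kappa\dist(\cdot,\Phi)^2$ for some $\kappa>0$.
\end{enumerate}
\end{assumption}

When $g$ is an indicator function, $\Phi$ is the face exposed by $\nabla f(x^*)$, and $x^*\in\ri\Phi$ is strict complementarity.
Condition (P) holds when $g$ is polyhedral and the subproblem solver returns vertices of the epigraph.
It requires neither strict complementarity nor uniqueness of the solution.

Condition (Q) places no restriction on the solver.
It holds for strongly convex $g$, and for polyhedral $g$ under strict complementarity.
It also holds for the indicator function of the spectrahedron $\{X\succeq0\mid\operatorname{tr}X=1\}$ when the rank $r$ of the solution $X^*$ equals the multiplicity of the smallest eigenvalue of $\nabla f(X^*)$ (compare \citep{ding2020spectral}).
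Indeed, write a feasible $X$ in block form with respect to that eigenspace and put $\theta=\operatorname{tr}X_{22}$.
Then $w(X)$ is at least a positive multiple of $\theta$, and $\|X_{12}\|_F^2\le\theta$.
Hence $X$ is within $O(\sqrt\theta)$ of the point $\operatorname{diag}(X_{11}+\theta I/r,0)$ of $\Phi$.

In this subsection, Assumption \ref{ass:main} and $\inf_kp_{k+1}/t_k>0$ are in force.
The letters $c$ and $C$ denote positive constants that may change at each occurrence.
They depend only on the problem, $x^*$, $x^0$, $\beta$, $\sigma$, and $V$, and \emph{not on the weights}.
How large an index must be for a statement to hold may depend on the run and on $p$ and $\alpha$.

Define
\begin{gather*}
    H_k\coloneqq F_k-F^*,\quad h_k\coloneqq F(x^k)-F^*,\quad w_k\coloneqq w(x^k),\quad y^k\coloneqq A(x^k-x^*),\quad u^k\coloneqq A(v^k-x^*),\\
    D(y)\coloneqq\varphi(Ax^*+y)-\varphi(Ax^*)-\ip{\nabla\varphi(Ax^*)}{y}.
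\end{gather*}
Fix a closed ball $B$ centered at $0$ on which $D$ is $\mu$-strongly convex and $\nabla D$ is $L$-Lipschitz.
We have
\[
    0<h_k=D(y^k)+w_k\le H_k,\qquad y^{k+1}=(1-t_k)y^k+t_ku^k,
\]
and, by the convexity of $w$,
\[
    \zeta_k\coloneqq(1-t_k)w_k+t_kw(v^k)-w_{k+1}\ge0.
\]
The gap can be written as
\begin{equation}\label{eq:gap}
    G_k=\max_{v\in\mathbb{E}}\{\ip{\nabla D(y^k)}{y^k-A(v-x^*)}+w_k-w(v)\},
\end{equation}
where the maximum is attained at $v^k$.
Comparing $v^k$ with $x^*$ yields
\begin{equation}\label{eq:oracle}
    \ip{\nabla D(y^k)}{u^k}+w(v^k)\le0.
\end{equation}
By Theorem \ref{thm:subsequential}, $H_k\to0$ and $\|u^k\|\le C$.
Since $D$ is convex and $D(y^k)\to0$, for large $k$ we have $y^k\in B$ and $\|y^k\|^2\le2h_k/\mu$.
Hence $y^k$, $S_k$, $R_k$, $G_k$, $w(v^k)$, and $\zeta_k$ all tend to zero.

The first lemma relates the stepsize to the slack.

\begin{lemma}\label{lem:step}
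The following assertions hold for all large $k$:
\begin{enumerate}[(i)]
    \item $t_k\ge c(\sqrt{S_k}+G_k)\ge cH_k$ and $R_{k-1}+R_k\ge c(S_k+G_k^2)\ge cH_k^2$;
    \item if $u^k=0$, then $t_k\ge c$;
    \item if $\|u^k\|\ge c_0$ for a given constant $c_0>0$, then for every $\alpha\in[0,1]$,
    \[
        t_k^{2+\alpha}\le C(t_{k-1}^\alpha R_{k-1}+t_k^\alpha R_k+\zeta_{k-1}+\zeta_k).
    \]
\end{enumerate}
\end{lemma}

\begin{proof}
There is a constant $\bar t\in(0,1]$ such that $y^k+t(u^k-y^k)\in B$ for $t\in[0,\bar t]$ and large $k$.
For such $t$, we have $F(x^k+td^k)\le F(x^k)-tG_k+\frac L2t^2\|u^k-y^k\|^2$.
Hence $t$ is accepted if
\[
    \frac L2t^2\|u^k-y^k\|^2\le S_k+(1-\sigma)tG_k.
\]
This holds for all $t\le c\max\{\sqrt{S_k},G_k\}$, and backtracking loses at most a factor $\beta$.
Together with \eqref{eq:basic} and $\sqrt{S_k}+G_k\ge S_k+h_k=H_k$, this proves (i).
If $u^k=0$, then $\|u^k-y^k\|^2\le2G_k/\mu$, and the same condition proves (ii).

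The strong convexity of $D$ on $B$ and \eqref{eq:gap} give $h_{k+1}\ge h_k-t_kG_k+\frac\mu2t_k^2\|u^k-y^k\|^2-\zeta_k$, that is,
\begin{equation}\label{eq:two-sided}
    R_k+\frac\mu2t_k^2\|u^k-y^k\|^2\le S_k+t_kG_k+\zeta_k.
\end{equation}
By (i), $R_k\le Ct_k^2+\zeta_k$, so $R_k\le2Ct_k^2$ or $R_k\le2\zeta_k$.
In either case, $R_k^{1+\alpha/2}\le C(t_k^\alpha R_k+\zeta_k)$ for all large $k$.
If $\|u^k\|\ge c_0$, then \eqref{eq:two-sided} and \eqref{eq:basic} also give $t_k^2\le C(R_{k-1}+R_k+\zeta_k)$.
Raising this to the power $1+\alpha/2$ proves (iii).
\end{proof}

The slack $S_k$ can be almost exhausted by a single step, so we track a more stable quantity.
For a subspace $\mathbb{L}\subset\mathbb{Y}$ with orthogonal projection $\Pi$, let
\begin{gather*}
    m(y)\coloneqq\min\{D(z)\mid z\in B,~z-y\in\mathbb{L}\}\qquad(y\in B),\\
    E_k\coloneqq H_k-w_k-m(y^k),\qquad E_k^+\coloneqq H_k-w_{k+1}-m(y^{k+1}).
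\end{gather*}
Strong convexity implies $0\le D(y)-m(y)\le\|\Pi\nabla D(y)\|^2/(2\mu)$.
Hence, for large $k$,
\begin{gather}
    0\le E_k\le H_k,\qquad E_k=S_k+D(y^k)-m(y^k)\le S_k+\frac{\|\Pi\nabla D(y^k)\|^2}{2\mu},\label{eq:E-size}\\
    E_k^+\ge R_k,\qquad E_{k+1}=E_k^+-p_{k+1}R_k\ge(1-p_{k+1})E_k^+.\label{eq:E-update}
\end{gather}
Informally, $E_k$ is the room that the reference value leaves for oscillation parallel to the face.
It permits steps of order $\sqrt{E_k}$.
A step of size $t$ brings the iterate closer to the face and so adds about $tH_k$ to the room, while averaging removes about $pt^{\alpha}\cdot t^2$.
The two effects balance at $t\approx(H_k/p)^{1/(1+\alpha)}$, which leads to the claimed rate.
The next two lemmas establish this growth of the room and of the steps.

\begin{lemma}\label{lem:Q}
Suppose that {\rm(Q)} holds, and let $\mathbb{L}=\spn A(\Phi-x^*)$.
There is a constant $\delta>0$ such that, for all large $k$,
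\[
    E_k\le C(S_k+G_k^2),\qquad E_k^+\ge\min\left\{E_k+\frac12t_kH_k,~\delta H_k\right\}.
\]
\end{lemma}

\begin{proof}
The set $A(\Phi-x^*)$ is a neighborhood of $0$ in $\mathbb{L}$.
Restricting \eqref{eq:gap} to $v\in\Phi$ gives $G_k\ge c\|\Pi\nabla D(y^k)\|$, and the first inequality follows from \eqref{eq:E-size}.

Let $\bar v$ be the projection of $v^k$ onto $\Phi$, and put $e=A(v^k-\bar v)$ and $t=t_k$.
Comparing $v^k$ with $\bar v$ in \eqref{eq:gap}, we obtain $\ip{\nabla D(y^k)}{e}\le-w(v^k)$.
By (Q), $\|e\|^2\le Cw(v^k)\le C\|y^k\|\|e\|$, and so $\|e\|\le C\sqrt{h_k}$.
Let $z$ attain $m(y^k)$.
Strong convexity gives $\|z\|^2\le2h_k/\mu$ and $\|z-y^k\|^2\le2(D(y^k)-D(z))/\mu\le2E_k/\mu$.
Since $u^k-e\in\mathbb{L}$, the point $z+t(e-z)$ belongs to $B\cap(y^{k+1}+\mathbb{L})$ for large $k$.
Using $\ip{\nabla D(z)}{z}\ge D(z)$, we get
\begin{align*}
    m(y^{k+1})&\le D(z)+t\ip{\nabla D(z)}{e-z}+\frac L2t^2\|e-z\|^2\\
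    &\le(1-t)m(y^k)-tw(v^k)+tL\|z-y^k\|\|e\|+Ct^2h_k.
\end{align*}
Adding $w_{k+1}\le(1-t)w_k+tw(v^k)$ shows that, for a constant $C_0\ge1$,
\begin{equation}\label{eq:E-Q}
    E_k^+\ge(1-t)E_k+tH_k-C_0\left(t\sqrt{E_kh_k}+t^2h_k\right).
\end{equation}

Put $\delta_0=1/(8C_0)^2$ and choose $\theta>0$ with $C_0(\sqrt\theta+\theta)\le\delta_0/2$.
If $th_k\ge\theta H_k$, then $E_k^+\ge R_k\ge\sigma th_k\ge\sigma\theta H_k$.
Suppose that $th_k<\theta H_k$.
If $E_k\le\delta_0H_k$, then \eqref{eq:E-Q} gives
\[
    E_k^+\ge E_k+tH_k\left(1-\delta_0-C_0\sqrt{\delta_0}-C_0\theta\right)\ge E_k+\frac12tH_k.
\]
If $E_k>\delta_0H_k$, it gives $E_k^+\ge\delta_0H_k-C_0(\sqrt\theta+\theta)H_k\ge\delta_0H_k/2$.
\end{proof}

From now on, fix one of (P) and (Q) that holds.
Under (P), $w(v^k)\to0$ implies that, for large $k$,
\begin{equation}\label{eq:identification}
    v^k\in\Phi,\qquad w_k-w_{k+1}=t_kw_k+\zeta_k.
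\end{equation}
Let $\omega_k\coloneqq w_k$ in case (P) and $\omega_k\coloneqq0$ in case (Q).
In both cases, $\{\omega_k\}$ is eventually nonincreasing.

The following lemma is the key estimate.
Lemma \ref{lem:step} guarantees that $N$ consecutive stepsizes have a sum of order at least $NH_k$.
As long as little averaging takes place, this improves to $N^2H_k$.
Case (P) is proved by an induction over sets of vertices, in the spirit of the perceptron cycling theorem \citep{block1970boundedness}; a version of that theorem is used for predetermined stepsizes in \citep{harks2026last}.

\begin{lemma}\label{lem:acceleration}
Let $a$ be large, $b>a$, and $H=H_a$.
For $a\le i\le j$, define
\[
    T(i,j)\coloneqq\sum_{k=i}^{j-1}t_k+\frac{\omega_i-\omega_j}{H}.
\]
If $\sum_{k=a}^{b-1}p_{k+1}\le1/4$ and $T(a,b)\le1/4$, then $T(a,b)\ge cH(b-a)^2$.
\end{lemma}

\begin{proof}
Note that $T$ is nonnegative and additive over adjacent intervals.
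Since $H_{k+1}\ge(1-p_{k+1})H_k$, we have $3H/4\le H_k\le H$ for $a\le k\le b$.

We first consider case (Q).
By Lemma \ref{lem:Q}, \eqref{eq:E-update}, and induction on $k$,
\[
    E_k\ge\min\left\{\frac38,3\delta\right\}HT(a,k)\prod_{i=a}^{k-1}(1-p_{i+1})\ge cHT(a,k)\qquad(a\le k\le b).
\]
Lemmas \ref{lem:step} (i) and \ref{lem:Q} then give $t_k\ge c(\sqrt{HT(a,k)}+H)$.
Therefore $\sqrt{T(a,k+1)}\ge\sqrt{T(a,k)}+c\sqrt H$, and summation proves the assertion.

Next, we consider case (P).
Let $U=A((V\cap\Phi)-x^*)$.
By \eqref{eq:gap}, \eqref{eq:oracle}, and \eqref{eq:identification}, we have $u^k\in U$ and
\begin{equation}\label{eq:scores}
    \ip{\nabla D(y^k)}{u^k}\le0,\qquad\ip{\nabla D(y^k)}{u}\ge-G_k\quad(u\in U).
\end{equation}
For $W\subset U$ and $0<\tau\le1/4$, let $N_W(\tau)$ be the maximum of $j-i$ over all $a\le i\le j\le b$ such that $T(i,j)\le\tau$ and $u^k\in W$ for $i\le k<j$.
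We prove
\begin{equation}\label{eq:induction}
    N_W(\tau)\le C\sqrt{\tau/H}
\end{equation}
by induction on the cardinality of $W$.
The assertion is the case $W=U$, $\tau=T(a,b)$.
Clearly $N_\emptyset(\tau)=0$.
By Lemma \ref{lem:step} (i), $N_W(\tau)=0$ also holds whenever $\tau/H$ is smaller than a certain positive constant.

Fix $W$, $\tau$, and a pair $i<j$ as in the definition of $N_W(\tau)$.
Let $\mathbb{L}=\spn W$ and $s=\sqrt{H\tau}$.
For $i\le k<j$, if $z$ attains $m(y^k)$, then $(1-t_k)z\in B\cap(y^{k+1}+\mathbb{L})$.
Thus $m(y^{k+1})\le(1-t_k)m(y^k)$.
Together with $w_k-w_{k+1}\ge t_kw_k$, this yields
\[
    E_k^+\ge E_k+\frac12(w_k-w_{k+1})+\frac12t_k(H_k-E_k)\ge(1-t_k)E_k+\frac38HT(k,k+1).
\]
The product of the factors $(1-p_{k+1})(1-t_k)$ over $i\le k<j$ is at least $1/2$.
Hence \eqref{eq:E-update} gives $E_k\ge HT(i,k)/6$ for $i\le k\le j$.
Let $l$ be the largest index in $[i,j]$ with $T(i,l)\le\tau/4$.
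Then
\begin{equation}\label{eq:charged}
    l-i\le N_W(\tau/4),\qquad E_k\ge s^2/24\quad(l<k\le j).
\end{equation}

Let $\eta\in(0,1)$ be a small constant, and call $k\in(l,j)$ short if $t_k<\eta s$.
At most $\tau/(\eta s)=\eta^{-1}\sqrt{\tau/H}$ indices in $(l,j)$ are not short.
Let $k$ be short.
By Lemma \ref{lem:step} (i), $\sqrt{S_k}+G_k\le C\eta s$.
If $\eta$ is small, \eqref{eq:E-size} and \eqref{eq:charged} imply $\|\Pi\nabla D(y^k)\|^2\ge\mu s^2/24$.
Since $W$ spans $\mathbb{L}$, some $u\in W$ satisfies $|\ip{\nabla D(y^k)}{u}|\ge c_1s$, where $c_1>0$ does not depend on $\eta$.
For small $\eta$, \eqref{eq:scores} excludes the negative sign, so that
\begin{equation}\label{eq:blocked}
    \ip{\nabla D(y^k)}{u}\ge c_1s.
\end{equation}
Let $q$ be the first index in $[k,j)$ with $u^q=u$, and let $q=j$ if there is none.
By \eqref{eq:scores} and the induction hypothesis,
\begin{equation}\label{eq:blocked-length}
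    0<q-k\le N_{W\setminus\{u\}}(\tau)\le C\sqrt{\tau/H}.
\end{equation}

We claim that $T(k,q)\ge c\tau$ if $q<j$.
In this case $\ip{\nabla D(y^q)}{u}\le0$, so \eqref{eq:blocked} gives $r\coloneqq\|y^q-y^k\|\ge c_2s$, where $c_2>0$ does not depend on $\eta$.
We can write $y^q=\pi y^k+z$, where $0\le1-\pi\le T(k,q)$ and $z$ is a nonnegative combination of elements of $W$.
By Carath\'eodory's theorem, these elements can be taken linearly independent, and then the coefficients have sum at most $C\|z\|$.
Hence $\ip{\nabla D(y^k)}{z}\ge-CG_k\|z\|$ by \eqref{eq:scores}.
Using $\|z\|\le r+T(k,q)\|y^k\|$, $\|y^k\|\le C\sqrt H$, and $G_k\le C\eta s\le C\sqrt H$, we obtain
\[
    \ip{\nabla D(y^k)}{y^q-y^k}\ge-CHT(k,q)-C\eta sr.
\]
On the other hand, $h_q\le H_k$ implies
\[
    D(y^q)-D(y^k)=h_q-h_k+w_k-w_q\le S_k+HT(k,q).
\]
By strong convexity, the last two inequalities give
\[
    \frac\mu2r^2\le CHT(k,q)+C\eta sr+C\eta^2s^2,
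\]
with $C$ independent of $\eta$.
Since $s\le r/c_2$, we can fix $\eta$ so small that the last two terms sum to at most $\mu r^2/4$.
Then $HT(k,q)\ge cs^2=cH\tau$, as claimed.

Now take the first short index $k$ and its interval $[k,q)$, then the first short index not smaller than $q$ and its interval, and so on.
These intervals are disjoint and cover all short indices.
By the claim and $T(i,j)\le\tau$, there are at most $C$ of them.
By \eqref{eq:blocked-length}, there are thus at most $C\sqrt{\tau/H}$ short indices.
The index $l$ itself contributes at most $1\le C\sqrt{\tau/H}$, because $\tau\ge t_i\ge cH$.
Altogether,
\[
    N_W(\tau)\le N_W(\tau/4)+C\sqrt{\tau/H}.
\]
Iterating this inequality until the first term vanishes proves \eqref{eq:induction}.
\end{proof}

Long steps force a decrease of the merit function $\Psi_k\coloneqq H_k+\omega_k$, which satisfies $H_k\le\Psi_k\le2H_k$.

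\begin{proposition}\label{prop:window}
Let $p$ and $\alpha$ be as in \eqref{eq:rule}, and let $a$ be large.
Put
\[
    H=H_a,\qquad N=\max\left\{1,\left\lfloor(4pH^\alpha)^{-1/(1+\alpha)}\right\rfloor\right\},\qquad b=a+N.
\]
If $p_{k+1}=pt_k^\alpha$ for $a-1\le k<b$, then $\Psi_{a-1}-\Psi_b\ge cN^2H^2$.
\end{proposition}

\begin{proof}
For large $a$, the definition of $N$ gives
\begin{equation}\label{eq:N}
    \frac1{16}\le pH^\alpha N^{1+\alpha}\le4,\qquad N^2H\le\frac p4.
\end{equation}
Indeed, $N^2H\to0$ as $a\to\infty$ if $\alpha<1$, and $N\le1/(2\sqrt H)$ if $p=\alpha=1$.
For large $a$, the case $N\le2$ occurs only when $\alpha=0$ and $p\ge1/32$.
Then $H_{a-1}-H_{a+1}=p(R_{a-1}+R_a)\ge cH^2$ by Lemma \ref{lem:step} (i), as required.

Suppose that $N\ge3$, so that $pH^\alpha N^{1+\alpha}\le1/4$.
Let $a'=a+\lfloor N/2\rfloor$.
If $T(a,a')\le N^2H$, the concavity of $t\mapsto t^\alpha$ gives
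\[
    \sum_{k=a}^{a'-1}p_{k+1}\le pN^{1-\alpha}(N^2H)^\alpha\le\frac14,
\]
and Lemma \ref{lem:acceleration} applies to $[a,a']$.
Hence $T(a,a')\ge cN^2H$ in any case.
We may assume that $\Psi_{a-1}-\Psi_b\le\varepsilon N^2H^2$ for a small constant $\varepsilon>0$, since otherwise there is nothing to prove.
Then
\begin{equation}\label{eq:long-steps}
    H_b\ge\frac H2,\qquad\sum_{k=a}^{a'-1}t_k\ge cN^2H.
\end{equation}

Consider case (P).
If $u^k=0$ for some $k\in[a,b)$, then $v^k$ is a minimizer of $F$, and convexity gives $R_k\ge t_kH_k$.
By Lemma \ref{lem:step} (ii) and \eqref{eq:N}, we get $H_k-H_{k+1}\ge cpH\ge cN^2H^2$.
Otherwise, $\|u^k\|\ge c$ for all $k\in[a,b)$, since $V$ is finite.
Lemma \ref{lem:step} (iii) and \eqref{eq:identification} then give $pt_k^{2+\alpha}\le C(\Psi_{k-1}-\Psi_{k+1})$.
By Jensen's inequality, \eqref{eq:long-steps}, and \eqref{eq:N},
\[
    \Psi_{a-1}-\Psi_b\ge cp\sum_{k=a}^{b-1}t_k^{2+\alpha}\ge cpN(NH)^{2+\alpha}\ge cN^2H^2.
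\]

Consider case (Q).
Since $E_{k+1}=E_k^+-(H_k-H_{k+1})$, Lemma \ref{lem:Q} and induction give
\[
    E_k\ge\min\left\{\frac H4\sum_{i=a}^{k-1}t_i,~\frac{\delta H}2\right\}-(H_a-H_k)\qquad(a\le k\le b).
\]
If $\varepsilon$ is small, \eqref{eq:long-steps} and \eqref{eq:N} imply $E_k\ge cN^2H^2$ for $a'\le k\le b$.
For these $k$, Lemmas \ref{lem:step} (i) and \ref{lem:Q} give $t_k\ge cNH$ and $R_{k-1}+R_k\ge cN^2H^2$.
Thus $H_{k-1}-H_{k+1}\ge cp(NH)^{2+\alpha}$ for $a'<k<b$.
There are at least $N/4$ such indices, so summation and \eqref{eq:N} complete the proof.
\end{proof}

We can now prove the main upper bound.

\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{ass:main} holds and that the weights are given by \eqref{eq:rule}.
Then, for all large $k$,
\[
    F(x^k)-F^*\le F_k-F^*\le\frac{Cp}{k^{1+\alpha}},
\]
where $C$ does not depend on $p$ or $\alpha$.
In particular, $p_{k+1}=t_k$ gives $F(x^k)-F^*=O(1/k^2)$.
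\end{theorem}

\begin{proof}
We prove a slightly more general statement, valid for any run with $\inf_kp_{k+1}/t_k>0$.
If $n_0$ is large, $n>n_0$, and $p_{k+1}=pt_k^\alpha$ for $n_0\le k<n$, then
\begin{equation}\label{eq:block}
    H_n\le\frac{Cp}{(n-n_0)^{1+\alpha}}.
\end{equation}

Let $\gamma=1/(1+\alpha)$, and use the notation of Proposition \ref{prop:window}.
By \eqref{eq:N}, we have $(H/p)^\gamma\le CNH$, and hence
\begin{equation}\label{eq:length}
    N+1\le Cp^\gamma H^{-\gamma}N^2H\le Cp^\gamma H^{-\gamma}.
\end{equation}
Since $\Psi_b\le2H$, the conclusion of the proposition implies $\Psi_{a-1}\ge(1+cN^2H)\Psi_b$.
As $N^2H\le1/4$, it follows that
\begin{equation}\label{eq:telescope}
    \Psi_b^{-\gamma}-\Psi_{a-1}^{-\gamma}\ge cN^2H\,\Psi_b^{-\gamma}\ge cp^{-\gamma}(N+1).
\end{equation}

Define $n_{i+1}$ recursively as the index $b$ associated with $a=n_i+1$, and choose $J$ with $n_J<n\le n_{J+1}$.
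Summing \eqref{eq:telescope} over the first $J$ intervals gives $n_J-n_0\le Cp^\gamma\Psi_{n_J}^{-\gamma}\le Cp^\gamma H_n^{-\gamma}$.
By \eqref{eq:length}, we also have $n-n_J\le Cp^\gamma H_{n_J+1}^{-\gamma}\le Cp^\gamma H_n^{-\gamma}$.
Adding these inequalities proves \eqref{eq:block}.
The theorem follows by fixing $n_0$ and taking $n\ge2n_0$.
\end{proof}

\subsection{Lower bounds}\label{subsec:lower}
We next show that Theorem \ref{thm:upper} is sharp in both $k$ and $p$.
For a polytope with vertex set $V$, the following assumption describes the classical zigzagging setting under strict complementarity.

\begin{assumption}\label{ass:Wolfe}
Assumption \ref{ass:main} holds with {\rm(Q)}, $g$ is the indicator function of a compact convex set, and $x^0\notin\Phi$.
All $v^k$ belong to a fixed compact set $V$ such that $F(v)>F(x^0)$ for every $v\in V\cap\Phi$.
\end{assumption}

An example is $f(x)=(x_1^2+(x_2+1)^2)/2$ on the triangle with vertex set $V=\{(\pm1,0),(0,1)\}$, started at $x^0=(0,1/4)$.

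Under Assumption \ref{ass:Wolfe}, $w$ is affine on $\dom g$, so $\zeta_k=0$.
The iterates can enter $\Phi$ only by a unit step to a point of $V\cap\Phi$, which is excluded by $F(x^k)\le F(x^0)$.
Thus
\begin{equation}\label{eq:memory}
    w_{k+1}\ge(1-t_k)w_k,\qquad w_k>0\qquad(k\ge0).
\end{equation}
Since $w(v^k)\to0$, the accumulation points of $\{v^k\}$ lie in the compact set $V\cap\Phi$.
This set contains no minimizer of $F$, so $A(v-x^*)\ne0$ on it.
Therefore, for large $k$,
\begin{equation}\label{eq:far}
    \|u^k\|\ge c,\qquad t_k\le C\|y^{k+1}-y^k\|\to0.
\end{equation}

Unlike the classical lower bound, the following one holds at every large iteration and has no logarithmic loss.

\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{ass:Wolfe} holds and that $p_{k+1}\ge pt_k^\alpha$ for all $k$, where $0<p\le1$ and $0\le\alpha<1$.
Then, for all large $k$,
\[
    F(x^k)-F^*\ge\frac{cp}{k^{1+\alpha}},
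\]
where $c>0$ does not depend on $p$, $\alpha$, or the weights.
\end{theorem}

\begin{proof}
All indices in this proof are large.
By \eqref{eq:far} and Lemma \ref{lem:step} (iii),
\begin{equation}\label{eq:cost}
    pt_k^{2+\alpha}\le C(H_{k-1}-H_{k+1}).
\end{equation}
Take $\mathbb{L}$ as in Lemma \ref{lem:Q}, and let $\bar x$ be the projection of $x^k$ onto $\Phi$.
Then $m(y^k)\le D(A(x^k-\bar x))\le Cw_k$ by (Q).
Lemmas \ref{lem:step} (i) and \ref{lem:Q} give $E_k\le Ct_k^2$.
Hence, for a constant $C_1\ge1$,
\begin{equation}\label{eq:split}
    H_k=E_k+w_k+m(y^k)\le C_1(t_k^2+w_k).
\end{equation}

We first show that
\begin{equation}\label{eq:comparable}
    w_k\ge\frac{H_k}{4C_1}\qquad\text{for all large }k.
\end{equation}
Call $k$ good if $w_k\ge H_k/(2C_1)$, and bad otherwise.
If $k$ is bad, then $t_k^2\ge cH_k$ by \eqref{eq:split}.
Since $\alpha<1$ and $H_k\to0$, it follows from \eqref{eq:cost} that
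\[
    H_{k-1}-H_{k+1}\ge cpt_kH_k^{(1+\alpha)/2}\ge8t_kH_{k+1}.
\]
As $t_k\to0$, we obtain $H_{k-1}/H_{k+1}\ge1+8t_k\ge(1-t_k)^{-4}$.
By \eqref{eq:memory}, the positive numbers $\chi_k\coloneqq w_k/(H_{k-1}H_k)^{1/4}$ thus satisfy $\chi_{k+1}\ge\chi_k$ for every bad $k$.
Since $\chi_k\le\sqrt{H_k}\to0$, there are infinitely many good indices.
If $k$ is bad and $j$ is the last good index before $k$, then
\[
    \frac{w_k}{\sqrt{H_k}}\ge\chi_k\ge\chi_{j+1}\ge\frac{w_j}{2\sqrt{H_j}}\ge\frac{\sqrt{H_j}}{4C_1}\ge\frac{\sqrt{H_k}}{4C_1}.
\]
This proves \eqref{eq:comparable}.

Let $\varepsilon>0$ be a small constant.
Given a large $n$, let $k$ be the first index with $H_k\le\varepsilon p/n^{1+\alpha}$.
Note that $k\to\infty$ as $n\to\infty$.
If $k>n$, then $w_n\ge\varepsilon p/(4C_1n^{1+\alpha})$ by \eqref{eq:comparable}.
If $k\le n$, then H\"older's inequality and \eqref{eq:cost} give
\[
    \left(\sum_{i=k+1}^{n-1}t_i\right)^{2+\alpha}\le n^{1+\alpha}\sum_{i>k}t_i^{2+\alpha}\le\frac{Cn^{1+\alpha}H_k}{p}\le C\varepsilon.
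\]
Fix $\varepsilon$ so that $C\varepsilon\le4^{-3}$.
Since $t_{k-1}+t_k\le1/4$, we have $\sum_{i=k-1}^{n-1}t_i\le1/2$.
By \eqref{eq:memory} and \eqref{eq:comparable},
\[
    w_n\ge\frac{w_{k-1}}2\ge\frac{H_{k-1}}{8C_1}\ge\frac{\varepsilon p}{8C_1n^{1+\alpha}}.
\]
In both cases the assertion follows from $h_n\ge w_n$.
\end{proof}

With $\alpha=0$, Theorem \ref{thm:lower} covers every choice of weights allowed in \citep{yagishita2025convergence}.
An improvement of the order $1/k$ therefore requires weights that are not bounded away from zero.

The endpoint $1/k^2$ is a barrier for all stepsizes.
The argument is essentially the one used for predetermined stepsizes in \citep[Theorem 2]{harks2026last}, and we include it for completeness.

\begin{proposition}\label{prop:barrier}
Suppose that Assumption \ref{ass:Wolfe} holds, and let $x^{k+1}=x^k+t_kd^k$ with arbitrary $t_k\in[0,1]$.
If $F(x^k)\le F(x^0)$ for all $k$, or if $t_k<1$ for all $k$, then $\limsup_{k\to\infty}k^2(F(x^k)-F^*)>0$.
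\end{proposition}

\begin{proof}
Either condition implies \eqref{eq:memory}.
Suppose that $h_k=o(1/k^2)$.
Then $\|y^k\|=o(1/k)$, and $w(v^k)\to0$ by \eqref{eq:oracle}.
Thus \eqref{eq:far} holds, and $t_k=o(1/k)$.
By \eqref{eq:memory}, $kw_k$ is positive and eventually nondecreasing, which contradicts $w_k\le h_k$.
\end{proof}

\subsection{Convergence result for an alternating variant}\label{subsec:alternating}
Small weights help when the iterates zigzag, but they also slow the decrease of the reference value when the monotone method is already fast.
It is not necessary to know in advance which situation occurs.
Consider the weights
\begin{equation}\label{eq:alternating}
    p_{k+1}=\begin{cases}
        1&\text{if }\lfloor\log_2(k+1)\rfloor\text{ is even},\\
        t_k&\text{otherwise}.
    \end{cases}
\end{equation}
Let $\varepsilon_{\rm mon}(n)$ be the supremum of the objective error after $n$ iterations of the monotone method $(p_k\equiv1)$, taken over all runs that start in $\{x\mid F(x)\le F(x^0)\}$.
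A run that stops is regarded as constant from then on.

\begin{corollary}\label{cor:alternating}
For Algorithm \ref{alg:GCGM} with the weights \eqref{eq:alternating}, the following assertions hold:
\begin{enumerate}[(i)]
    \item every accumulation point of $\{x^k\}$ is stationary;
    \item $F(x^n)-F^*\le\varepsilon_{\rm mon}(\lfloor n/8\rfloor)$ for all $n\ge0$;
    \item under Assumption \ref{ass:main}, $F(x^n)-F^*=O(1/n^2)$;
    \item if, in addition, $g$ is an indicator function and $x^*\in\ri\dom g$, then $F(x^n)-F^*=O(\lambda^n)$ for some $\lambda\in(0,1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $p_{k+1}\ge t_k$, assertion (i) follows from Theorem \ref{thm:subsequential}.

Assertion (ii) is trivial for $n<3$.
For $n\ge3$, let $i=\lfloor\log_2(n+1)\rfloor$.
The two blocks of iterations on which $\lfloor\log_2(k+1)\rfloor$ equals $i-2$ and $i-1$ are complete when $x^n$ has been computed, and each contains more than $n/8$ iterations.
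One of them has $p_{k+1}=1$.
After the first iteration of that block, we have $F_k=F(x^k)\le F(x^0)$, so its remaining iterations form a run of the monotone method.
Since $\{F_k\}$ is nonincreasing, this proves (ii).
Applying \eqref{eq:block} with $p=\alpha=1$ to the other block proves (iii).

In the situation of (iv), $w$ vanishes on $\dom g$, so $\Phi=\dom g$ and (Q) holds.
In Lemma \ref{lem:Q}, we then have $m(y^k)=0$ and $E_k=H_k$.
By that lemma and Lemma \ref{lem:step} (i),
\[
    H_{k-1}-H_{k+1}=R_{k-1}+R_k\ge cH_k\ge cH_{k+1}
\]
for all large $k$ with $p_k=p_{k+1}=1$.
Thus $H_k$ decreases geometrically throughout the monotone block, which proves (iv).
\end{proof}

By (ii), every worst-case bound for the monotone Armijo method over the initial sublevel set carries over, at the cost of a constant factor in the iteration count.
The monotone method itself violates (iii), by Theorem \ref{thm:lower}.
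A predetermined sequence $\{t_k\}\subset(0,1)$ cannot satisfy both (iii) and (iv).
Indeed, for a strongly convex $f$ and a solver that returns extreme points, linear convergence of an infinite run to an interior solution forces $\sum_kt_k<\infty$.
By \eqref{eq:memory}, the error for such stepsizes does not even tend to zero under Assumption \ref{ass:Wolfe}.

\section{Conclusion}\label{sec:conclusion}
We have shown that the averaging weights of the nonmonotone Armijo linesearch determine the rate of the generalized conditional gradient method in the zigzagging setting.
A constant weight $p$ gives the exact order $p/k$, the weights $pt_k^\alpha$ with $\alpha<1$ give the exact order $p/k^{1+\alpha}$, and the weights $t_k$ reach the optimal order $1/k^2$.
The search direction is unchanged, and no problem constant is used by the algorithm.

The rates are asymptotic statements for a fixed problem.
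Their constants depend on the geometry of the optimal face, and the iteration from which they hold may grow as $p$ decreases.
Apart from Corollary \ref{cor:alternating} (ii), we have not estimated the initial phase.
It also remains open what the weights $t_k$ achieve on nonpolyhedral problems without strict complementarity, or when the gradient is only H\"older continuous near the solution.

\end{document}
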